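\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\pt}[2]{\langle #1,#2\rangle}
\newcommand{\dn}{\mathord{\downarrow}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\one}{\mathbf{1}}

\title{Bounds on series-parallel slowdown with recomputation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Salamon and Galpin showed that making an activity network series-parallel before its workload is known can more than double the makespan. Their programs execute each activity once. We determine how much slowdown remains when activities may be recomputed, assuming enough processors and equal durations for the copies of an activity. For square neighbour synchronisation networks with $n$ activities, every series-parallel program with at most $n^c$ copies in total has slowdown $n^{\Omega(\log\log c/\log c)}$ on some workload. Conversely, every network has a program of this size with slowdown $n^{O(\log\log c/\log c)}$ on all workloads. Both bounds hold for all $c$ between a large constant and a small fixed power of $n$. Thus polynomial size suffices for slowdown $O(n^\epsilon)$ with any fixed $\epsilon>0$, but in the worst case it does not suffice for $n^{o(1)}$, and constant slowdown needs size $2^{n^{\Omega(1)}}$.
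\end{abstract}

\section{Introduction}

Many parallel languages build programs by composing smaller programs in series or in parallel. The dependencies of a computation, recorded in its \emph{activity network}, seldom have this series-parallel (SP) form. The program then makes some activities wait for others whose results they do not use. These artificial dependencies have prompted algorithms for converting networks to SP form \cite{gonzalez}, as well as richer programming constructs \cite{dinh}.

Their effect is measured by the \emph{slowdown}, the factor by which the execution time grows. It depends on the \emph{workload}, the durations of the activities, which is usually unknown when the program is written. Van Gemund conjectured that every network has an SP form with slowdown at most two on all workloads \cite{gemund}. Salamon and Galpin disproved this with a neighbour synchronisation network, the network of a one-dimensional stencil computation \cite[Theorem 2]{sg}. They also remarked that larger networks of this kind force arbitrarily large slowdown.

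In their model a program may add precedence constraints but no activities. A programmer has a further option. When two branches need the same intermediate result, each can compute it, and then neither waits for the other. Duplication is a standard way to avoid communication when scheduling tasks of known duration \cite{ahmad,maiti,papp}, and it appears in stencil codes as overlapped tiling \cite{krishnamoorthy}. Dodin used it to reduce stochastic networks to SP form for the purpose of analysis \cite{dodin}. We know of no earlier work that determines how far it can reduce workload-independent slowdown.

This paper does so, up to constant factors in the exponent. For $c$ between a large constant and a small fixed power of $n$, the worst-case slowdown for networks of $n$ activities and programs of $n^c$ copies is
\[
n^{\Theta(\log\log c/\log c)}.
\]
The lower bound holds for neighbour synchronisation networks. It shows that van Gemund's conjecture stays false with any constant in place of two, even if $2^{n^\mu}$ copies are allowed, for a fixed $\mu>0$. The upper bound is a construction that applies to every network. Both proofs use multiplicative reweighting \cite{arora}. Its use in the construction, where an antichain must meet few pieces of the program, is in the spirit of Chazelle and Welzl's spanning trees of low crossing number \cite{chazelle}.

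We begin with an example, the definitions, and some structural facts about programs with recomputation. We then prove the lower and upper bounds, combine them, and end with some remaining questions.

\section{Motivating example}\label{example}

The smallest network that is not SP has four activities and the constraints $a<c$, $a<d$ and $b<d$. Any SP extension orders two independent activities, and has slowdown approaching two when those activities dominate the workload. Writing $\cdot$ for series and $\oplus$ for parallel composition, the program
\[
(a\cdot c)\oplus\bigl((a\oplus b)\cdot d\bigr)
\]
computes $a$ twice and has no slowdown on any workload.

Any network can be \emph{unfolded} in this way. We precede each maximal activity by private copies of its immediate predecessors, and continue recursively. There is no slowdown, but the program may be exponentially large.

For a compromise, consider the neighbour synchronisation network $ns(d,d,3)$. It has $n=d^2$ activities $a_{i,j}$ with $1\le i,j\le d$, and $a_{i,j}$ must precede $a_{i+1,j'}$ whenever $|j-j'|\le1$. Divide the $d$ time steps into blocks of $b$ steps, unfold each block, and run the blocks in series. This takes at most $3^b n$ copies and has slowdown at most $\lceil d/b\rceil$. With polynomially many copies, the guarantee is only $O(\sqrt n/\log n)$. We shall see that the exponent $1/2$ can be replaced by any positive constant, and that it cannot be made to tend to zero.

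\section{Background}

An \emph{activity network} is a finite partial order $G=(V,<)$. We regard a subset $X\subseteq V$ as a network with the induced order. A \emph{downset} of $X$ is a subset closed under taking predecessors in $X$, and an \emph{upset} is the complement of a downset. Logarithms are to base two.

A \emph{workload} is a function $t\colon V\to[0,\infty)$, not identically zero. Zero durations are a convenience, since by continuity they do not change the suprema below. As in \cite{sg}, there are enough processors to start every activity as soon as it is ready, and overheads are part of the workload. The \emph{makespan} $T(G,t)$ is therefore the largest total duration of a chain.

An \emph{expression} is generated by the grammar $e::=a\mid(e\oplus e)\mid(e\cdot e)$, where $a\in V$ and activities may be repeated. Its leaves are called \emph{copies}. The \emph{size} $|e|$ is the number of copies, and $V(e)$ is the set of activities that occur. The copies are ordered as usual: in $e_1\cdot e_2$ every copy in $e_1$ precedes every copy in $e_2$, while $\oplus$ adds no constraints. Every copy of $a$ has duration $t(a)$. The makespan $T(e,t)$ is the largest total duration of a chain of copies, and is found by reading $\oplus$ as maximum and $\cdot$ as addition.

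\begin{definition}
An expression $e$ \emph{implements} $X\subseteq V$ if $V(e)=X$ and, whenever $a<b$ in $X$, every copy of $b$ is preceded by a copy of $a$. The \emph{slowdown} of this implementation is
\[
\sigma(e)=\sup_t \frac{T(e,t)}{T(X,t)},
\]
where $t$ ranges over the workloads on $X$.
\end{definition}

The implementations of size $|X|$ describe exactly the SP extensions of $X$. The empty set is implemented by an empty expression, which is omitted from compositions.

Slowdown has a combinatorial description. Let $\one_A$ be the indicator function of $A$. Workloads concentrated on an antichain already appear in \cite{sg}, and no others need to be considered.

\begin{proposition}\label{antichain}
If $e$ implements a non-empty set $X$, then $\sigma(e)$ is the maximum of $T(e,\one_A)$ over the antichains $A$ of $X$.
\end{proposition}

\begin{proof}
A non-empty antichain has $T(X,\one_A)=1$, which gives one inequality. For the other, fix $t$ and start each activity of $X$ as early as possible. The activities running at time $\tau$ form an antichain $A_\tau$, and $t=\int_0^{T(X,t)}\one_{A_\tau}\,d\tau$. Summing along a longest chain of copies gives $T(e,t)\le\int_0^{T(X,t)}T(e,\one_{A_\tau})\,d\tau$.
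\end{proof}

\section{Structure of implementations}\label{structure}

We use three ways of making new implementations.

\begin{proposition}\label{closure}
Let $X\subseteq V$.
\begin{enumerate}
\item If $e$ implements $X$ and $\emptyset\ne Y\subseteq X$, then deleting the copies of activities outside $Y$ gives an implementation of $Y$ with no greater slowdown.
\item If $e_1$ implements a downset $X_1$ of $X$ and $e_2$ implements $X\setminus X_1$, then $e_1\cdot e_2$ implements $X$.
\item If $e_1$ and $e_2$ implement downsets of $X$, then $e_1\oplus e_2$ implements their union.
\end{enumerate}
\end{proposition}

These follow directly from the definition and Proposition~\ref{antichain}. Call an implementation \emph{reduced} if it is built from single activities by the second and third operations.

\begin{proposition}\label{reduced}
Every implementation can be made reduced by deleting copies.
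\end{proposition}

\begin{proof}
If $e_1\oplus e_2$ implements $X$, then each $e_i$ implements a downset of $X$. If $e_1\cdot e_2$ implements $X$, then $e_1$ implements a downset $X_1$ of $X$. Delete from $e_2$ all copies of activities in $X_1$. What remains implements $X\setminus X_1$, because these activities have no copies in $e_1$. In both cases, continue recursively in the operands.
\end{proof}

Let $e$ be a reduced implementation of $G$, and let $f$ be a subexpression, by which we mean a node of its syntax tree. Write $B(f)$ for the set of activities having a copy that precedes all of $f$, and put $C(f)=B(f)\cup V(f)$. These are the results available before and after $f$. They satisfy
\begin{align*}
B(f_1)=B(f),\quad C(f_1)=B(f_2),\quad C(f_2)=C(f) &\qquad\text{if }f=f_1\cdot f_2,\\
B(f_1)=B(f_2)=B(f),\quad C(f_1)\cup C(f_2)=C(f) &\qquad\text{if }f=f_1\oplus f_2.
\end{align*}
By induction from the root, $B(f)$ and $C(f)$ are downsets of $G$.

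Now follow the path from the root to $f$, and at each parallel node discard the operand that is not on the path. This leaves a series product
\begin{equation}\label{spine}
l_1\cdots l_i\cdot f\cdot r_j\cdots r_1,
\end{equation}
where $l_1,l_2,\ldots$ and $r_1,r_2,\ldots$ are the left and right operands passed at series nodes, in the order they are met. On every workload its makespan is at most that of $e$. A \emph{segment} is a product of consecutive factors of (\ref{spine}). For instance, $C(f)$ is the set of activities of the segment $l_1\cdots l_i\cdot f$.

\begin{proposition}\label{segments}
Distinct factors of (\ref{spine}) have disjoint sets of activities, and every segment implements its own set of activities.
\end{proposition}

\begin{proof}
Any two factors lie in the two operands of some series node $f_1\cdot f_2$. The set $V(f_1)$ is disjoint from $V(f_2)$ and is a downset of their union. Hence the two factors share no activity, and no activity of the later factor is below an activity of the earlier one. Each factor implements its own set, so Proposition~\ref{closure}(2) applies.
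\end{proof}

\section{Bounding slowdown from below}

Let $\Gamma_m$ be the grid $\{1,\ldots,m\}^2$, ordered coordinatewise. In $ns(d,d,3)$ we have $a_{i,j}\le a_{i',j'}$ exactly when $|j'-j|\le i'-i$. So the map $(x,y)\mapsto a_{x+y-1,\,x-y+m}$ embeds $\Gamma_m$ as a subnetwork for $m=\lceil d/2\rceil$. By Proposition~\ref{closure}(1), it is enough to bound the slowdown for grids.

\begin{theorem}\label{lower}
Let $L\ge4$ be a power of two. Every implementation $e$ of $\Gamma_m$ satisfies
\[
\sigma(e)\ \ge\ \frac{m^{1/(32L)}}{L\,|e|^{1/L^L}}.
\]
\end{theorem}

The proof descends through the expression. It either reaches a much smaller subexpression that still contains a large grid, or finds several independent grids that the expression runs in series. Two lemmas make this precise.

Let $s(m,N)$ be the least slowdown of an implementation of $\Gamma_m$ of size at most $N$, or infinity if there is none. We let a real point $x\in(0,m]^2$ stand for the activity $(\lceil x_1\rceil,\lceil x_2\rceil)$. Sets of activities then become regions of the square, and downsets remain downsets. A \emph{box} is a product of two closed intervals. We write $[x,y]$ for the box with least point $x$ and greatest point $y$, and $\dn x$ for the set of points that are at most $x$.

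\begin{lemma}\label{stack}
Let $e$ be a reduced implementation of $\Gamma_m$ with $|e|\le N$. Suppose that each of $k$ disjoint segments of a product (\ref{spine}) contains a box with both sides at least $g\ge k$. If the projections of these boxes on one of the axes share an interval of length $g$, then $\sigma(e)\ge k\,s(\lfloor g/k\rfloor,N)$.
\end{lemma}

\begin{proof}
Put $m'=\lfloor g/k\rfloor$. By symmetry, assume that the boxes share $km'$ consecutive integer rows. They are disjoint by Proposition~\ref{segments}, so their ranges of columns are disjoint. Number the boxes from left to right, and divide the common rows into $k$ groups of $m'$ consecutive rows, numbered from top to bottom. In box $i$ choose an $m'\times m'$ subgrid using the rows of group $i$. Activities in different subgrids are incomparable.

Segment $i$ restricts to an implementation of subgrid $i$ of size at most $N$. So this subgrid has an antichain $A_i$ such that the segment has makespan at least $s(m',N)$ on $\one_{A_i}$. The union of the $A_i$ is an antichain, and the segments are in series. The claim follows from Proposition~\ref{antichain}.
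\end{proof}

For the rest of the section put
\[
K=L^L,\qquad M=16^{2L},\qquad m_0=2^{10}M^2KL.
\]

\begin{lemma}\label{three}
If $m>m_0$, then $s(m,N)$ is at least the smallest of
\[
\text{\rm(a) }\ s\Bigl(\Bigl\lfloor\frac m3\Bigr\rfloor,\frac N{2^K}\Bigr),\qquad
\text{\rm(b) }\ 2\,s\Bigl(\Bigl\lfloor\frac m{2^{10}M^2}\Bigr\rfloor,N\Bigr),\qquad
\text{\rm(c) }\ L\,s\Bigl(\Bigl\lfloor\frac{2m}{m_0}\Bigr\rfloor,N\Bigr).
\]
\end{lemma}

\begin{proof}
Let $e$ implement $\Gamma_m$ with $|e|\le N$. By Proposition~\ref{reduced} we may take it to be reduced. Put
\[
o=(m/2,m/2),\qquad \omega=\frac m{2^7M},\qquad z=\frac\omega K.
\]
We run a process in rounds. It maintains a subexpression $f$, a point $p$, and a list of intervals on each axis, called \emph{marks}. Initially $f=e$, $p=(m,m)$, and there are no marks. Between rounds we shall have
\begin{equation}\label{invariant}
o\notin B(f),\qquad p\in C(f),\qquad p_1,p_2\ge 15m/16.
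\end{equation}

A point of an axis that lies in $i$ marks has \emph{density} $16^i$. The process stops once a point lies in $2L$ marks, so densities are always between $1$ and $M$. The \emph{weighted length} of an interval is the integral of the density over it. Let $\pt uv$ be the point at weighted distance $u$ to the left of $p$ and weighted distance $v$ below $p$. This notation always refers to $p$ and the marks at the start of the current round. We use it only for $u,v\le8\omega\le m/16$, so by (\ref{invariant}) these points have coordinates at least $7m/8$.

\medskip\noindent\emph{The descent.}
At the start of a round let $q=\pt zz$ and $Q=[\pt{8z}{8z},p]$. While $q\in C(f)$, the set $V(f)$ contains $[o,q]$, so $f$ is not a leaf, and we move down as follows.
\begin{itemize}
\item Suppose $f=f_1\cdot f_2$. If $o\in C(f_1)$, move to $f_1$ and say that $f_2$ is \emph{shed}. Otherwise move to $f_2$.
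\item Suppose $f=f_1\oplus f_2$, and just one of $C(f_1)$ and $C(f_2)$ meets $Q$. Move to that operand.
\item Suppose $f=f_1\oplus f_2$, and both sets meet $Q$. Move to an operand of size at most $|f|/2$, replace $p$ by $\pt{8z}{8z}$, and end the round. This is a \emph{halving round}.
\end{itemize}
The cases are exhaustive because $q\in Q$, and each move preserves $o\notin B(f)$. After a halving round $p\in C(f)$, since a downset that meets $Q$ contains its least point. We stop with outcome (a) after the $K$th halving round.

If the round is not a halving round, the descent ends with $q\notin C(f)$. The operands shed in this round form a segment. Let $Y$ be its set of activities. Then
\begin{equation}\label{covered}
Q\cup\dn q\ \subseteq\ C(f)\cup Y.
\end{equation}
Indeed, $Q\subseteq C(f)$ at the start of the round, and a point of $Q$ can leave $C(f)$ only by being shed. In particular the last move shed an operand, and just before it $\dn q\subseteq C(f)$. This also shows that now $o\in C(f)$.

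\medskip\noindent\emph{Marking.}
If $\pt\omega\omega\notin C(f)$, we stop with outcome (b). Otherwise, since $K$ is a power of two, there is an $r\in\{z,2z,4z,\ldots,\omega/2\}$ with
\[
\pt rr\notin C(f),\qquad \pt{2r}{2r}\in C(f).
\]
The points $\pt uv$ with $r/4\le u,v\le4r$ lie in $Q$ if $r\le2z$, and in $\dn q$ if $r\ge4z$. By (\ref{covered}), those outside $C(f)$ belong to $Y$. There are two cases, shown in Figure~\ref{cases}.
\begin{enumerate}
\item If $\pt{4r}{r/2}\in C(f)$, record the box $\{\pt uv: r/2\le u,v\le r\}$. Mark its projection on the vertical axis, and replace $p$ by $\pt{4r}{r/2}$.
\item If $\pt{4r}{r/2}\notin C(f)$, record the box $\{\pt uv: 2r\le u\le4r,\ r/4\le v\le r/2\}$. Mark its projection on the horizontal axis, and replace $p$ by $\pt{2r}{2r}$.
\end{enumerate}
In both cases the least point of the box is outside $C(f)$, so the box lies in $Y$. Also the new $p$ is in $C(f)$. This ends a \emph{marking round}. If some point now lies in $2L$ marks, we stop with outcome (c).

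\begin{figure}[t]\centering
\begin{tikzpicture}[scale=0.85]
\fill[gray!20] (-5.5,-1) rectangle (-4,-0.5);
\fill[gray!80] (-1,-1) rectangle (-0.5,-0.5);
\draw[dashed] (-5.5,0)--(0,0)--(0,-3);
\draw (-5.5,-0.5)--(-4,-0.5)--(-4,-3);
\fill (0,0) circle (2pt) node[above] {old $p$};
\fill (-4,-0.5) circle (2pt) node[right] {new $p$};
\begin{scope}[xshift=7.5cm]
\fill[gray!20] (-4,-3) rectangle (-2,-2);
\fill[gray!80] (-4,-0.5) rectangle (-2,-0.25);
\draw[dashed] (-5.5,0)--(0,0)--(0,-3);
\draw (-5.5,-2)--(-2,-2)--(-2,-3);
\fill (0,0) circle (2pt) node[above] {old $p$};
\fill (-2,-2) circle (2pt) node[right] {new $p$};
\end{scope}
\end{tikzpicture}
\caption{The two kinds of marking round, in weighted coordinates. The recorded box (dark) shares its rows or its columns with a strip (light) of the region that remains.}\label{cases}
\end{figure}

\medskip\noindent\emph{The point $p$ stays near the corner.}
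It remains to check the last part of (\ref{invariant}) after each completed round. With $\rho_i$ the density on axis $i$, let
\[
\Phi=\sum_{i=1}^2\int_0^{p_i}(\rho_i(x)-1)\,dx .
\]
Initially $\Phi=0$. A halving round decreases $\Phi$ by at most $16z$. In a marking round, moving $p$ decreases $\Phi$ by at most $9r/2$. The new mark lies in the new range of integration, and it multiplies the density by $16$ on an interval of weighted length at least $r/2$. So a marking round increases $\Phi$ by at least $15r/2-9r/2=3r$.

On the other hand, each mark lies within distance $4r\le2\omega$ of the corresponding coordinate of $p$ when it is made, and $p$ only decreases. Hence $\rho_i=1$ below $p_i-2\omega$, and $\Phi\le4\omega M$. There are at most $K$ halving rounds, so summing over the marking rounds so far gives
\[
3\sum r\le4\omega M+16zK=4\omega M+16\omega.
\]
Each coordinate of $p$ has therefore decreased by at most $4\sum r+8zK\le6\omega M<m/16$. This proves (\ref{invariant}).

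\medskip\noindent\emph{The outcomes.}
Every round moves down the finite syntax tree, so one of the three outcomes occurs.

In outcome (a), $|f|\le N/2^K$. By (\ref{invariant}), $V(f)$ contains $[o,p]$, whose sides exceed $m/3$. Restricting $f$ to a subgrid of this box shows that $\sigma(e)$ is at least quantity (a).

In outcome (b), put $x^0=\pt\omega\omega$ and $h=\omega/(4M)$. Since $(\omega-z)/M\ge2h$, we have $x^0+(2h,2h)\le q$. Form $x^1,x^2,\ldots$ by adding $(-2h,h)$ and $(h,-2h)$ alternately, until $x^0-(m/2,m/2)$ is reached. This happens because $m/(2h)$ is an integer. All these points are at most $x^0+(h,h)$ and have coordinates greater than $h$. The first is outside $C(f)$, and the last is inside because it is at most $o$. Choose $i$ with $x^i\notin C(f)$ and $x^{i+1}\in C(f)$. Then, using (\ref{covered}),
\[
[x^i,\,x^i+(h,h)]\subseteq Y,\qquad [x^{i+1}-(h,h),\,x^{i+1}]\subseteq C(f).
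\]
These two boxes lie in disjoint segments and have the same projection on one axis. Lemma~\ref{stack} gives quantity (b), as $h/2=m/(2^{10}M^2)$.

In outcome (c), put $g=z/(4M)$. Every recorded box has both sides at least $g$, and every mark has length at least $2g$. Of the $2L$ marks containing some point $x$, either $L$ contain $[x-g,x]$ or $L$ contain $[x,x+g]$. Their boxes come from different rounds, and so lie in disjoint segments of the product (\ref{spine}) for the final $f$. Lemma~\ref{stack} gives quantity (c), as $g/L=2m/m_0$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{lower})]
Let $\gamma=1/(32L)$. Since $m_0=2^{16L+10}L^{L+1}\le L^{32L}$, we have $m_0^\gamma\le L$. It therefore suffices to prove, by induction on $m$, that for all $N>0$
\[
s(m,N)\ge(m/m_0)^\gamma N^{-1/K}.
\]
For $m\le m_0$ this holds because every implementation has size and slowdown at least one. For $m>m_0$, each of the three floors in Lemma~\ref{three} is less than $m$ and at least half its argument. By induction, quantities (a), (b) and (c) are at least $(m/m_0)^\gamma N^{-1/K}$ multiplied respectively by
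\[
2\cdot6^{-\gamma},\qquad 2\cdot2^{-(16L+11)\gamma},\qquad L\,m_0^{-\gamma}.
\]
Each of these factors is at least one.
\end{proof}

\section{Bounding slowdown from above}

We now show that the form of Theorem~\ref{lower} cannot be improved by choosing other networks.

\begin{theorem}\label{upper}
Let $k\ge2$ be an integer and let $c=(512k^4)^{k+2}$. Every network with $n$ activities has an implementation of size at most $n^c$ and slowdown at most $2n^{1/k}$.
\end{theorem}

The construction postpones a small upset $U$ to the end of the program. An antichain that meets $U$ gains from this, but is confined to the activities that fail to precede some member of $U$. We choose $U$ so that these activities are few, and increase their weights so that the rest of the construction treats them with more care.

Fix the parameters
\[
\gamma=\frac1k,\qquad J=16k^3,\qquad \zeta=2^{-J},\qquad \eta=\frac1{8J},\qquad \delta=\frac12(512k^4)^{-k}.
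\]
They satisfy
\begin{equation}\label{parameters}
(2\delta)^\gamma=\eta\gamma/4,\qquad 10k(J+1)\zeta^\gamma\le\gamma\delta,\qquad c\delta/2\ge J^2.
\end{equation}
The first and third relations follow by substitution. For the second, $512k^4\le2^{8k}$ gives $\zeta^\gamma=2^{-16k^2}\le(512k^4)^{-2k}\le2\delta(512k^4)^{-2}$, and $20k^2(J+1)\le(512k^4)^2$.

A \emph{weighting} of $X$ is a function $w\colon X\to[1,\infty)$, and $w(R)$ is the total weight of $R\subseteq X$. Weights are a device of the construction and are unrelated to the actual workload. Define
\[
\cost(e,w)=\max\{T(e,w^\gamma\one_A): A\text{ an antichain}\}.
\]
The cost of a parallel composition is the largest cost of its operands, and the cost of a series composition is at most their sum. An implementation $e$ of $X$ is \emph{good} for $w$ if
\[
|e|\le w(X)^c\qquad\text{and}\qquad \cost(e,w)\le2w(X)^\gamma.
\]
We shall show that every weighted network has a good implementation. By Proposition~\ref{antichain}, unit weights then give the theorem.

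In this section, $\dn a=\{b\in X:b\le a\}$ and $P(a)=\dn a\setminus\{a\}$. Call $R\subseteq X$ \emph{$\theta$-thin} if $w(R\cap\dn a)\le\theta$ for all $a\in R$. The next two lemmas keep the number of parallel branches under control.

\begin{lemma}\label{greedy}
For any $R\subseteq X$ and $\theta>0$, there are activities $a_1,\ldots,a_r\in R$ with $r\le w(R)/\theta$ such that $R\setminus\bigcup_i\dn a_i$ is $\theta$-thin.
\end{lemma}

\begin{proof}
While some remaining activity $a$ violates thinness of the remaining set, select $a$ and remove $\dn a$. Each selection removes weight greater than $\theta$.
\end{proof}

\begin{lemma}\label{thin}
Let $W=w(X)$, and suppose that every proper subset of $X$ has an implementation that is good for $w$. Then every $\zeta W$-thin set $R\subseteq X$ has an implementation $e$ with $|e|\le(W/2)^c$ and $\cost(e,w)\le4k(\zeta W)^\gamma$.
\end{lemma}

\begin{proof}
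Let $\theta_i=2^{-i}\zeta W$ and $R_0=R$. Given the $\theta_i$-thin set $R_i$, apply Lemma~\ref{greedy} with $\theta_{i+1}$, and call the remaining set $R_{i+1}$. Then $R_i\setminus R_{i+1}$ is a union of at most $2^{i+1}/\zeta$ downsets of $R_i$, each of weight at most $\theta_i<W$. Compose good implementations of these downsets in parallel, and compose the results for $i=0,1,\ldots$ in series. As $R_i$ is empty once $\theta_i<1$, this implements $R$.

The size is at most $\sum_i2^{i+1}\theta_i^c/\zeta\le4\zeta^{c-1}W^c\le(W/2)^c$. The cost is at most $\sum_i2\theta_i^\gamma=2(\zeta W)^\gamma/(1-2^{-\gamma})$, and $1-2^{-\gamma}\ge\gamma/2$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{upper})]
We construct good implementations by induction on $|X|$, for all weightings at once. The case $|X|\le1$ is immediate. Let $|X|\ge2$ and $W=w(X)$, and put
\[
Y=\{a\in X: w(P(a))\ge(1-\delta)W\}.
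\]
This is an upset. If it is non-empty, it is disjoint from $P(a)$ for a minimal member $a$. Hence $w(Y)\le\delta W$.

\medskip\noindent\emph{The stages.}
For $0\le j\le J$, a \emph{state at stage $j$} is a downset $R$ of $X$ with a weighting $v$ of $R$ such that
\begin{equation}\label{state}
w\le v\le(1+\eta)^jw,\qquad v(R)\le w(R)+4j\eta\delta W,\qquad w(R\cap Y)\le2^{-j}W.
\end{equation}
In particular $v\le2w$ and $v(R)\le w(R)+\delta W/2$. A state at stage $J+1$ is a downset $R$ with a weighting $v$ such that $w\le v\le2w$ and $v(R)\le W'$, where $W'=(1-\delta/2)W$. We build an implementation $e_j(R,v)$ of $R$ for each state, and show that $e_0(X,w)$ is good.

At stage $J+1$ the set $R$ is a proper subset of $X$, and we take an implementation that is good for $v$. At a stage $j<J$, define
\[
U=\{a\in R: w(P(a)\cap Y)>w(R\cap Y)/2\},\qquad Z=\bigcup_{a\in U}\bigl(R\setminus P(a)\bigr).
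\]
At stage $J$, define $U=R\cap Y$ and $Z=\emptyset$. In either case $U$ is an upset of $R$ contained in $Y$. Obtain $v'$ from $v$ by multiplying the weights on $Z$ by $1+\eta$.

Apply Lemma~\ref{greedy} to $R\setminus U$, with weighting $w$ and $\theta=\zeta W$. This gives $a_1,\ldots,a_r$ with $r\le2^J$, and a $\zeta W$-thin remainder. Let $g$ be the implementation of the remainder from Lemma~\ref{thin}, and let $h$ be an implementation of the proper subset $U$ that is good for $v$. Set
\[
f=\bigoplus_{i=1}^r\bigl(e_{j+1}(P(a_i),v')\cdot a_i\bigr),\qquad e_j(R,v)=f\cdot g\cdot h.
\]
By Proposition~\ref{closure} this implements $R$, provided that each $(P(a_i),v')$ is a state at stage $j+1$.

To check this for $j<J$, we first show that $w(Z)\le2\delta W$. We may assume $U\ne\emptyset$, so $w(R\cap Y)>0$. Each $b\in Z$ fails to precede some $a\in U$, and so fails to precede every member of $P(a)\cap Y$. These members carry more than half the weight of $R\cap Y$. Counting weighted pairs gives
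\[
w(Z)\,\frac{w(R\cap Y)}2\ \le\sum_{y\in R\cap Y}w(y)\,w(X\setminus P(y))\ \le\ \delta W\,w(R\cap Y),
\]
as required. Passing to $v'$ therefore adds weight $\eta v(Z)\le4\eta\delta W$, so the first two conditions of (\ref{state}) hold at the next stage. The third holds because $a_i\notin U$.

For $j=J$ we have $a_i\notin Y$ and $v'=v$. Hence $v'(P(a_i))\le(1-\delta)W+\delta W/2=W'$.

\medskip\noindent\emph{The cost.}
Let $\lambda_j=2(1-\delta/2)^\gamma+10k(J+1-j)\zeta^\gamma$, and note that $\lambda_j\ge\sqrt2$. We prove by downward induction on $j$ that
\[
\cost(e_j(R,v),v)\le\lambda_jW^\gamma.
\]
At stage $J+1$ this follows from goodness. Let $j\le J$. An antichain containing $a_i$ misses $P(a_i)$, and $v'(a_i)^\gamma\le(2W)^\gamma\le\lambda_{j+1}W^\gamma$. Therefore
\[
\cost(f,v)\le\cost(f,v')\le\lambda_{j+1}W^\gamma.
\]
Since $v\le2w$, Lemma~\ref{thin} gives $\cost(g,v)\le8k(\zeta W)^\gamma$.

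If $j=J$, then $v(U)\le2\zeta W$, so $\cost(h,v)\le2(2\zeta W)^\gamma\le2k(\zeta W)^\gamma$. The three costs add up to at most $\lambda_jW^\gamma$.

Now let $j<J$ and consider an antichain $A\subseteq R$. If $A$ misses $U$, then $h$ contributes nothing and the bound follows. If $A$ contains some $a\in U$, then $A\subseteq R\setminus P(a)\subseteq Z$, so every weight on $A$ was increased. Using $(1+\eta)^{-\gamma}\le1-\eta\gamma/2$,
\[
T(f,v^\gamma\one_A)\le(1+\eta)^{-\gamma}\cost(f,v')\le(\lambda_{j+1}-\eta\gamma/2)W^\gamma.
\]
This saving pays for $h$, because $v(U)\le2\delta W$ and (\ref{parameters}) give $\cost(h,v)\le2(2\delta W)^\gamma=\eta\gamma W^\gamma/2$. The downward induction is complete. Finally, by (\ref{parameters}),
\[
\lambda_0\le2-\gamma\delta+10k(J+1)\zeta^\gamma\le2.
\]

\medskip\noindent\emph{The size.}
The states used in $e_0(X,w)$ form a tree of depth at most $J+1$, with at most $2^J$ children per node. It has at most $2\cdot2^{J(J+1)}$ nodes. Charge each copy $a_i$ to the child it follows, and charge each state with its own $g$ and $h$, or with its whole implementation at stage $J+1$. Each of $1$, $(W/2)^c$ and $(2\delta W)^c$ is at most $(W')^c$, so no state is charged more than $3(W')^c$. By (\ref{parameters}), and since $J\ge128$,
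\[
|e_0(X,w)|\le6\cdot2^{J(J+1)}\exp(-c\delta/2)\,W^c\le6\cdot2^{J(J+1)}\exp(-J^2)\,W^c\le W^c.
\]
Thus $e_0(X,w)$ is good.
\end{proof}

\section{Trading size for slowdown}

The two bounds match up to constant factors in the exponent.

\begin{theorem}\label{tradeoff}
There are absolute constants $\alpha,\beta,\mu,c_0>0$ such that the following hold whenever $c_0\le c\le n^\mu$.
\begin{enumerate}
\item If $n=d^2$, then every implementation of $ns(d,d,3)$ of size at most $n^c$ has slowdown at least $n^{\alpha\log\log c/\log c}$.
\item Every network with $n$ activities has an implementation of size at most $n^c$ and slowdown at most $n^{\beta\log\log c/\log c}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $c_0$ large and $\mu\le1$, so that $n$ is also large.

For the first part, restrict the implementation to $\Gamma_m$ with $m=\lceil d/2\rceil\ge n^{1/3}$. Let $L\ge4$ be the least power of two with $L^{L-1}\ge192c$, so that $L=\Theta(\log c/\log\log c)$. By Theorem~\ref{lower} the slowdown is at least
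\[
n^{1/(96L)-c/L^L}/L\ \ge\ n^{1/(192L)}/L.
\]
Now $L^{384L}=c^{O(1)}$, which is at most $n$ if $\mu$ is small enough. The slowdown is then at least $n^{1/(384L)}$.

For the second part, let $k\ge2$ be the largest integer with $(512k^4)^{k+2}\le c$, so that $k=\Theta(\log c/\log\log c)$. Since $2^k\le c\le n$, Theorem~\ref{upper} gives slowdown at most $2n^{1/k}\le n^{2/k}$.
\end{proof}

The two ends of the range give the following.

\begin{corollary}\label{ends}
Fix $0<\epsilon\le\mu$, and let the number $n$ of activities tend to infinity.
\begin{enumerate}
\item Every network has an implementation with slowdown $O(n^\epsilon)$ and size polynomial in $n$, of degree depending only on $\epsilon$. No family of implementations of $ns(d,d,3)$ of polynomial size has slowdown $n^{o(1)}$.
\item With size at most $2^{n^\epsilon}$, slowdown $(\log n)^{O(1/\epsilon)}$ is achievable for every network, and slowdown $(\log n)^{\Omega(1/\epsilon)}$ is unavoidable for $ns(d,d,3)$. In particular, bounded slowdown for these networks requires size greater than $2^{n^\mu}$.
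\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, take $c$ to be a sufficiently large constant in Theorem~\ref{tradeoff}. For the second, take $c=n^{\epsilon/2}$ in the upper bound and $c=n^\epsilon$ in the lower bound.
\end{proof}

\section{Conclusions and further work}

Recomputation greatly weakens the obstacle found by Salamon and Galpin, but a polynomial amount of it does not remove the obstacle. A network in which each activity has at most three immediate predecessors is already as hard as any other, up to constant factors in the exponent. The lower bound also applies if copies of an activity may have different durations, since equal durations are a special case. The upper bound then holds relative to the workload that gives each activity the duration of its slowest copy.

It is essential to the lower bound that every copy has its inputs available. The function $T(G,t)$ always has an exact max-plus formula of size $n^{O(\log n)}$, obtained by recursively trying all midpoints of a chain, as in Savitch's algorithm \cite{savitch}. By Corollary~\ref{ends}, an expression that can be executed as a program may need size $2^{n^{\Omega(1)}}$ to come within a constant factor of this function.

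Several questions remain. Our constants are large, and the construction is not a practical compilation method as it stands. Theorem~\ref{tradeoff} does not identify the best exponent for small budgets, such as programs of quadratic size. For constant slowdown $\kappa$, the worst-case size lies between $2^{n^\mu}$ and the $2^{O(n)}$ of complete unfolding, and we do not know how the exponent of $n$ depends on $\kappa$. Finally, one could ask for the corresponding trade-off in a language with a neighbour synchronisation construct, as proposed in \cite{sg}. Grids would then be free of slowdown, so a lower bound would need different networks.

\begin{thebibliography}{12}

\bibitem{ahmad}
I.~Ahmad and Y.-K. Kwok.
On exploiting task duplication in parallel program scheduling.
\emph{IEEE Transactions on Parallel and Distributed Systems}, \textbf{9}, pp. 872--892, 1998.

\bibitem{arora}
S.~Arora, E.~Hazan, and S.~Kale.
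The multiplicative weights update method: a meta-algorithm and applications.
\emph{Theory of Computing}, \textbf{8}, pp. 121--164, 2012.

\bibitem{chazelle}
B.~Chazelle and E.~Welzl.
Quasi-optimal range searching in spaces of finite VC-dimension.
\emph{Discrete \& Computational Geometry}, \textbf{4}, pp. 467--489, 1989.

\bibitem{dinh}
D.~Dinh, H.~V. Simhadri, and Y.~Tang.
Extending the nested parallel model to the nested dataflow model with provably efficient schedulers.
arXiv:1602.04552, 2016.

\bibitem{dodin}
B.~Dodin.
Bounding the project completion time distribution in PERT networks.
\emph{Operations Research}, \textbf{33}, pp. 862--881, 1985.

\bibitem{gonzalez}
A.~Gonz\'alez-Escribano, A.~J.~C. van Gemund, and V.~Carde\~noso-Payo.
Mapping unstructured applications into nested parallelism.
In \emph{VECPAR 2002}, LNCS \textbf{2565}, pp. 407--420. Springer.

\bibitem{krishnamoorthy}
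S.~Krishnamoorthy, M.~Baskaran, U.~Bondhugula, J.~Ramanujam, A.~Rountev, and P.~Sadayappan.
Effective automatic parallelization of stencil computations.
In \emph{PLDI 2007}, pp. 235--244. ACM, 2007.

\bibitem{maiti}
B.~Maiti, R.~Rajaraman, D.~Stalfa, Z.~Svitkina, and A.~Vijayaraghavan.
Scheduling precedence-constrained jobs on related machines with communication delay.
arXiv:2004.10776, 2020.

\bibitem{papp}
P.~A. Papp, T.~B\"ohnlein, and A.~N. Yzelman.
Replication in graph partitioning and scheduling problems.
arXiv:2605.00209, 2026.

\bibitem{sg}
A.~Z. Salamon and V.~Galpin.
Bounds on series-parallel slowdown.
arXiv:0904.4512, 2009.

\bibitem{savitch}
W.~J. Savitch.
Relationships between nondeterministic and deterministic tape complexities.
\emph{Journal of Computer and System Sciences}, \textbf{4}, pp. 177--192, 1970.

\bibitem{gemund}
A.~J.~C. van Gemund.
The importance of synchronization structure in parallel program optimization.
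In \emph{Proceedings of the 11th International Conference on Supercomputing}, pp. 164--171. ACM, 1997.

\end{thebibliography}
\end{document}
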